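# A short proof that random frames recover signals from unordered partial coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Lv and Sun proved that if a real $n\times N$ matrix has independent continuous random entries, then almost surely every $n$-dimensional signal is determined by any $2n$ of its coefficients with respect to the columns, even when their indices are unknown. If the first row is replaced by ones, $2n-1$ coefficients suffice. We give one short proof of both statements. It uses a classical perturbation lemma for matrices of maximal rank and the fact that rearranging a vector preserves its norm. The same argument gives the same two bounds when the random entries are replaced by cube roots of distinct primes.

*MSC:* 42C15, 15A03

*Keywords:* Self-located robust frames; Erasure recovery; Unlabeled sensing

## 1. Introduction

Let $\mathcal H$ be $\mathbb R^n$ or $\mathbb C^n$. A *frame* for $\mathcal H$ is a spanning sequence $\{\varphi_j\}_{1\le j\le N}$, and the numbers $\langle f,\varphi_j\rangle$ are the *frame coefficients* of a signal $f\in\mathcal H$. As in [4], the frame vectors are real, while signals may be real or complex.

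A redundant frame allows a signal to survive the loss of some coefficients. Recovery is harder when the receiver does not know which coefficients were lost, or in what order the others arrived. Han and Sun [5] treated these two difficulties separately, for almost all signals. Han, Lv and Sun [4] treated them together, for all signals, by means of the following notion.

**Definition 1.1.** (See [4].) A frame $\{\varphi_j\}_{1\le j\le N}$ for $\mathcal H$ is *$m$-erasure self-located robust* if the equations

$$\langle f,\varphi_{i_l}\rangle=\langle g,\varphi_{j_l}\rangle,\qquad 1\le l\le N-m,$$

imply $f=g$ whenever $f,g\in\mathcal H$ and each of $(i_1,\dots,i_{N-m})$ and $(j_1,\dots,j_{N-m})$ consists of distinct indices.

Their main result [4, Theorem 3.6] says that a matrix with independent continuous entries almost surely gives such a frame if $N-m\ge 2n$, and that $N-m\ge 2n-1$ is enough if its first row is replaced by ones. The proof uses a rank characterization, four lemmas, and an induction on $n$ that splits into cases according to how the two index sequences overlap. It is written out for the first bound only.

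Several other arguments are known for the bound $2n$. Unnikrishnan, Haghighatshoar and Vetterli [10] obtained it independently, for i.i.d. entries with a density, by decomposing the pair of index sequences into complete and incomplete cycles. Dokmanić [2] found a shorter proof for $m=0$ by diagonalizing a permutation matrix; for erasures he gives only an informal outline. Tsakiris [8] (see also [9]) and Peng and Tsakiris [7] deduce the bound for generic matrices from theorems on much more general linear maps. That route uses algebraic geometry, together with a dimension estimate that again comes from a cycle decomposition.

In this paper, we prove both bounds without analyzing how the index sequences overlap. Definition 1.1 concerns a linear system in $(f,g)$, and the earlier proofs establish its generic rank, or the injectivity of a related system, case by case. We use only that the rank is almost surely as large as it can be, whatever that value is. A solution with $f\ne g$ forces a linear dependence among the equations. A lemma of Flanders [3] turns this dependence into the relation $f=\pm g$ on the coordinates that correspond to random rows, and a count of nonzero entries excludes the minus sign. To our knowledge, Flanders' lemma has not been applied to this problem before.

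Section 2 contains the proof, including all the lemmas it needs. Section 3 applies the same argument to the frames built from primes in [4].

## 2. Self-located robust frames from random matrices

We call a real random variable *continuous* if it takes each value with probability zero. This includes all variables with a density. The variables below need not be identically distributed.

**Theorem 2.1.** (See [4, Theorem 3.6].) *Let $n,N\ge1$ and $m\ge0$ be integers, and let the entries of the real $n\times N$ matrix $A$ be independent continuous random variables. Assume that either*

(i) *$N-m\ge 2n$, or*

(ii) *$N-m\ge 2n-1$, and every entry in the first row of $A$ is changed to $1$.*

*Then, with probability one, the columns of $A$ form an $m$-erasure self-located robust frame for $\mathcal H$.*

We prepare the proof with three lemmas. The first goes back to Flanders [3].

**Lemma 2.2.** *Let $B$ and $C$ be real matrices of the same size such that $\operatorname{rank}(B+tC)\le\operatorname{rank}B$ for all $t\in\mathbb R$. If the real vectors $x$ and $y$ satisfy $Bx=0$ and $y^TB=0$, then $y^TCx=0$.*

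**Proof.** Let $Bw_1,\dots,Bw_r$ be a basis of the range of $B$. If $y^TCx\neq0$, then $Cx$ lies outside this range, so $Bw_1,\dots,Bw_r,Cx$ are linearly independent. By continuity, for small $t\ne0$ so are

$$(B+tC)w_1,\ \dots,\ (B+tC)w_r,\quad Cx=(B+tC)(x/t).$$

Hence $\operatorname{rank}(B+tC)>r$, a contradiction. $\square$

The second lemma is the standard fact that maximal rank is attained almost surely.

**Lemma 2.3.** *Let $F(x)$ be a matrix whose entries are real polynomials in $x\in\mathbb R^d$. If the random vector $\xi$ has independent continuous coordinates, then almost surely $\operatorname{rank}F(\xi)=\max_x\operatorname{rank}F(x)$.*

**Proof.** If the maximum is $r\ge 1$, some $r\times r$ minor of $F$ is a nonzero polynomial. So it suffices to show that a nonzero polynomial $h$ satisfies $h(\xi)\ne0$ almost surely. This is clear for $d=0$. For $d\ge1$, view $h$ as a polynomial in $x_d$. By induction, its leading coefficient is almost surely nonzero at $(\xi_1,\dots,\xi_{d-1})$. It then has finitely many roots, which the independent continuous variable $\xi_d$ avoids almost surely. $\square$

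A $k\times N$ *selection matrix* consists of $k$ distinct rows of the $N\times N$ identity matrix, in any order. We write $\mathbf 1$ for a column of ones and $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$.

**Lemma 2.4.** *Let $P$ and $Q$ be $k\times N$ selection matrices with $k\ge 2n-1$. Then there is a real $N\times n$ matrix $X$ with first column $\mathbf 1$ such that $(P+Q)X$ has rank $n$.*

**Proof.** Choose $r$ columns of $P+Q$ that form a basis of its range. No row of $P+Q$ is zero, so each of the $k$ rows has a nonzero entry in a chosen column. Each column has at most two nonzero entries. Hence $2r\ge k$, and so $r\ge n$. The nonzero vector $(P+Q)\mathbf 1$ can therefore be extended to $n$ linearly independent vectors $(P+Q)\mathbf 1,(P+Q)x_2,\dots,(P+Q)x_n$. Take $X=(\mathbf 1,x_2,\dots,x_n)$. $\square$

**Proof of Theorem 2.1.** Put $k=N-m$ and $X=A^T$, so that $Xf$ is the vector of coefficients of $f$. We must show that almost surely, for all $k\times N$ selection matrices $P,Q$ and all $f,g\in\mathcal H$,

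$$PXf=QXg\quad\Longrightarrow\quad f=g. \tag{2.1}$$

Taking $g=0$ in (2.1) then shows that $X$ is injective, so the columns of $A$ do form a frame. There are finitely many pairs $P,Q$, so we may fix one. By separating real and imaginary parts, we may assume that $f$ and $g$ are real.

Call a column index $i$ of $X$ *free* if that column is random. Thus every $i$ is free in case (i), and every $i\ge2$ is free in case (ii). Let $\mathcal X$ be the set of matrices obtained by giving the free columns arbitrary real values. Consider the $k\times 2n$ matrix

$$M(X)=\begin{pmatrix}PX&-QX\end{pmatrix},$$

which depends linearly on $X$. Its null vectors are the pairs $(f,g)$ with $PXf=QXg$. By Lemmas 2.3 and 2.4, almost surely

$$\operatorname{rank}M(X)=\max_{Y\in\mathcal X}\operatorname{rank}M(Y)\qquad\text{and}\qquad \operatorname{rank}\big((P+Q)X\big)=n. \tag{2.2}$$

We show that every $X\in\mathcal X$ satisfying (2.2) also satisfies (2.1).

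Suppose that $(f,g)$ is a null vector of $M(X)$ with $f\neq g$. In case (i), this gives $\operatorname{rank}M(X)\le 2n-1<k$. In case (ii), $(e_1,e_1)$ is a second, linearly independent null vector, so $\operatorname{rank}M(X)\le2n-2<k$. In that case we also arrange that $f_1=-g_1$ by subtracting a multiple of $(e_1,e_1)$, which does not change $f-g$.

In both cases there is a nonzero $y\in\mathbb R^k$ with $y^TM(X)=0$. Set

$$u=P^Ty,\qquad v=Q^Ty.$$

Each of $u$ and $v$ consists of the entries of $y$, rearranged and padded with zeros. Hence $\|u\|=\|v\|>0$.

Let $i$ be free and let $z\in\mathbb R^N$. Then $X+tze_i^T\in\mathcal X$ for all real $t$. By (2.2), Lemma 2.2 applies to $B=M(X)$, $C=M(ze_i^T)$ and $x=(f,g)$. It gives $y^T(f_iPz-g_iQz)=0$. Since $z$ is arbitrary,

$$f_i\,u=g_i\,v\qquad\text{for every free } i. \tag{2.3}$$

Suppose first that $u\ne v$. Taking norms in (2.3) gives $|f_i|=|g_i|$, and $f_i=g_i\ne0$ would force $u=v$. So $f_i=-g_i$ for every free $i$, and therefore $f=-g$. Then $(P+Q)Xf=0$, and (2.2) gives $f=g=0$, a contradiction.

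Suppose next that $u=v$. Then (2.3) gives $f_i=g_i$ for every free $i$, which is already a contradiction in case (i). In case (ii), it gives $Xf-Xg=(f_1-g_1)\mathbf 1$. With absolute values taken entrywise, we have $P^T|y|=|u|=|v|=Q^T|y|$. Hence

$$0=|y|^T(PXf-QXg)=|u|^T(Xf-Xg)=(f_1-g_1)\sum_{j=1}^N|u_j|.$$

So $f_1=g_1$ as well, again contradicting $f\ne g$. $\square$

**Remark 2.5.** Some ingredients have counterparts in the earlier proofs. The formulation through the null space of $M(X)$ appears in [10], and an equivalent rank condition appears in [4, Theorem 3.4]. Both papers use the fact about polynomials in Lemma 2.3. The count in Lemma 2.4 takes the place of the dimension estimate in [8, Theorem 2], and multiplication by $|y|^T$ resembles the summation over a complete cycle in [10].

**Remark 2.6.** In case (i), the derivation of $f=\pm g$ for real signals uses only the first condition in (2.2) and the identity $\|P^Ty\|=\|Q^Ty\|=\|y\|$. It therefore remains valid when the rows of $P$ and $Q$ are multiplied by arbitrary signs. So in case (i), almost surely every real signal is determined up to sign by the absolute values of any $2n$ of its unordered coefficients. This bound is due to Lv and Sun [6].

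## 3. Self-located robust frames from prime numbers

Randomness was used only to obtain (2.2). The same proof therefore applies to the explicit construction of Han, Lv and Sun, for which [4] leaves the details to the reader.

**Theorem 3.1.** (See [4, Theorem 3.11].) *Let $A=(p_{i,j}^{1/3})$ be a real $n\times N$ matrix, where the $p_{i,j}$ are distinct primes. Under either condition* (i) *or condition* (ii) *of Theorem 2.1, the columns of $A$ form an $m$-erasure self-located robust frame for $\mathcal H$.*

The following special case of a theorem of Besicovitch replaces Lemma 2.3.

**Proposition 3.2.** (See [1].) *Let $p_1,\dots,p_d$ be distinct primes. Let $h$ be a nonzero polynomial in $d$ variables, with rational coefficients and of degree at most $2$ in each variable. Then $h(p_1^{1/3},\dots,p_d^{1/3})\neq0$.*

**Proof of Theorem 3.1.** Fix $P$ and $Q$, and regard the entries in the free columns of $X\in\mathcal X$ as variables. The entries of $M(X)$ and $(P+Q)X$ are integer polynomials of degree at most one. A variable from column $i$ of $X$ occurs only in columns $i$ and $n+i$ of $M(X)$, and only in column $i$ of $(P+Q)X$. So every minor of either matrix is an integer polynomial of degree at most $2$ in each variable.

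By Proposition 3.2, a minor that is not identically zero on $\mathcal X$ is nonzero at $X=A^T$. Hence both matrices attain their maximal ranks over $\mathcal X$ at $A^T$. With Lemma 2.4 this gives (2.2), and (2.1) follows as shown in the proof of Theorem 2.1. $\square$
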